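\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathcal S}
\newcommand{\Or}{\mathrm O}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\title{\bfseries Fewer scalars are universal:\\ Equivariant functions without orbit separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Villar, Hogg, Storey-Fisher, Yao and Blum-Smith showed that every $\Or(d)$-equivariant vector function of $n$ vectors is a linear combination of its inputs, with coefficients that depend on their $\binom{n+1}2$ inner products. Orbit-separating invariants reduce the number of scalars to about $2dn$. Here we show that the scalars need not separate orbits, and we determine the optimal number of continuous scalars up to $O(\log n)$ for every fixed $d\ge3$. It is $2(d-1)n$ for the orthogonal and Lorentz versions of the representation, and $\max\{d,2d-4\}\,n$ for the rotation group. In three dimensions, $4n$ quadratic scalars suffice for $\Or(3)$, and $3n+3$ polynomial scalars suffice for $\SO(3)$, in place of about $6n$ for each. The second count is within six of optimal. The representations are exact on all inputs, degenerate ones included, and they give uniform approximation on all compact sets.
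\end{abstract}

\section{Introduction}

A learned physical law should not depend on the orientation of the coordinate axes. A simple way to ensure this is to compute invariant scalars from the inputs, pass them through an unconstrained network, and use the outputs as coefficients of the input vectors. The number of scalars is the dimension of the space in which the network has to learn. It is natural to ask how small this number can be if no expressive power is to be lost.

Let $V\in\R^{d\times n}$ have columns $v_1,\dots,v_n$, and let $G$ be $\Or(d)$, $\SO(d)$, or the Lorentz group $\Or(1,d-1)$. The Gram matrix is $M=V^\top\Lambda V$, where $\Lambda=I$ for the first two groups and $\Lambda=\mathrm{diag}(1,-1,\dots,-1)$ for the third. A function $h:\R^{d\times n}\to\R^d$ is \emph{equivariant} if $h(QV)=Qh(V)$ for all $Q\in G$. The main theorem of Villar et al.\ \cite{scalars} says that every $\Or(d)$-equivariant function has the form
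\begin{equation}\label{eq:source}
h(V)=\sum_{t=1}^n f_t(M)\,v_t .
\end{equation}
So does every Lorentz-equivariant polynomial \cite[Proposition 8]{scalars}. For $\SO(d)$, the $d\times d$ minors of $V$ join the scalars, and the cross products $v_S$ join the vectors. These are defined for $S=\{s_1<\dots<s_{d-1}\}$ by $v_S^\top y=\det(v_{s_1},\dots,v_{s_{d-1}},y)$.

We keep the same vectors and reduce the scalars. For the orthogonal and Lorentz groups put $B(V)=V$. For $\SO(d)$ let $B(V)$ be the matrix whose columns are the $v_t$ followed by the $v_S$. A \emph{target} is any equivariant function when $G$ is $\Or(d)$ or $\SO(d)$. For the Lorentz group it is any function of the form \eqref{eq:source}, with arbitrary $f_t$.

\begin{definition}
A continuous $G$-invariant map $\phi:\R^{d\times n}\to\R^m$ is \emph{universal} if for every target $h$ there is a function $g$ on $\R^m$ such that
\begin{equation}\label{eq:model}
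h(V)=B(V)\,g(\phi(V))\qquad\text{for all }V\in\R^{d\times n}.
\end{equation}
\end{definition}

The scalars $\phi$ are fixed before $h$ is chosen. If $\phi$ is universal, then the models \eqref{eq:model} with polynomial $g$ approximate every continuous target uniformly on compact sets (Lemma~\ref{lem:approx}).

\paragraph{Our contributions:}
We characterize the universal maps for $\Or(d)$ and $\SO(d)$. We then construct universal maps of the sizes in Table~\ref{tab}, and show that these sizes are optimal up to a logarithmic term.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Group & By separation \cite{xu,dg} & This work & Lower bound\\
\hline
$\Or(3)$ & $6n-15$ & $4n$ & $4n-O(\log n)$\\
$\SO(3)$ & $6n+O(1)$ & $3n+3$ & $3n-3$\\
$\Or(1,3)$ & $8n-28$ & $6n-14$ & $6n-O(\log n)$\\
$\Or(d)$, $\Or(1,d-1)$, $d\ge3$ & $2dn+O(1)$ & $2(d-1)n+O(1)$ & $2(d-1)n-O(\log n)$\\
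$\SO(d)$, $d\ge4$ & $2dn+O(1)$ & $2(d-2)n+O(1)$ & $2(d-2)n-O(\log n)$\\
\hline
\end{tabular}
\caption{\textbf{The number of scalars, for fixed $d$.} The first three rows hold for $n\ge6$, $n\ge12$ and $n\ge21$ respectively.}
\label{tab}
\end{table}

The constructions start from two observations. First, \eqref{eq:source} has $n$ coefficients and only $d$ outputs, so one coefficient vector can serve several inequivalent inputs. This happens exactly when their row spaces are independent. Second, if two row spaces meet nontrivially, then the difference of the Gram matrices has rank at most $2d-1$. This rank is odd, and over the reals a sign argument detects it with just one more scalar than we use for rank $2d-2$. A dimension count alone would ask for about $n$ more.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:maps} gives the criterion and the constructions, and Section~\ref{sec:examples} illustrates them. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:limits} the limitations. The longer proofs are in the appendices.

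\section{Related work}\label{sec:related}

\paragraph{Equivariant functions from invariant theory:}
The representation \eqref{eq:source} builds on Weyl's First Fundamental Theorem \cite{weyl}; see \cite{bsv} for other groups. Hironaka decompositions, used for learning in \cite{haddadin}, are a classical way to work with coefficients that depend on non-separating invariants. They compensate by enlarging the list of module generators. In our results the list of vectors stays exactly as in \cite{scalars}.

\paragraph{Separating invariants:}
The closest results are those of Dym and Gortler \cite{dg} and Xu \cite{xu}. Dym and Gortler separate all $\Or(d)$- or $\SO(d)$-orbits with $2dn+1$ invariants. Xu \cite[Theorem 3.3(a)]{xu} shows that $2dn-2d^2+d$ generic linear measurements determine every real symmetric matrix of rank at most $d\le n/2$. Combined with \cite{scalars}, these give universal maps. We know of no earlier universal map with leading term below $2dn$ for $d\ge3$. Smaller counts are known if an exceptional set of inputs is discarded: about $(d+1)n$ in \cite[Section 5]{scalars} and $dn+1$ in \cite{dg}; see also \cite{galois}. Our dimension counts use the method of \cite{bce,dg}, applied to tuples of inputs as well as pairs. Encoding matrices as bivariate polynomials to detect low rank is an idea used by Forbes and Shpilka \cite{fs}, and the Wronskian rank bound within Lemma~\ref{lem:pairs} is classical.

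\paragraph{Topological lower bounds:}
Heinosaari, Mazzarella and Wolf \cite{hmw} bound numbers of measurements through non-embedding theorems. We reduce our lower bounds to an auxiliary statement of this kind, Lemma~\ref{lem:top}. Its proof is included for completeness and adapts established methods: Stiefel--Whitney classes, as used for Grassmannians by Hiller and Stong \cite{hs}, and the cobordism Euler class arguments of Astey \cite{astey}, Davis \cite{davis}, and Song and Wilson \cite{sw}.

\section{Equivariant maps from few scalars}\label{sec:maps}

Throughout, $d\ge2$ and $n\ge2d$. Let $\Sy$ be the space of real symmetric $n\times n$ matrices, and let $\Sy_r$ be the set of those of rank at most $r$. Put
\[
D_r=\dim\Sy_r=rn-\binom r2,\qquad
m_d=\max\Big\{2(d-1)(n-d+1)+d,\ \ D_d+d+\lceil D_{d-1}/2\rceil\Big\}.
\]
Thus $m_2=\lceil5n/2\rceil+1$ and $m_3=4n$. For $d\ge4$ and large $n$ the first entry is the larger one. Subspaces $U_1,\dots,U_k$ are \emph{independent} if $\sum u_i=0$ with $u_i\in U_i$ forces all $u_i=0$.

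We use two facts from \cite{scalars}. The Gram matrix determines the $\Or(d)$-orbit of $V$, and together with the $d\times d$ minors it determines the $\SO(d)$-orbit (Lemmas 1 and 2 there). For these two groups, every equivariant $h$ has $h(V)\in\im B(V)$ (Propositions 4 and 5 there).

\paragraph{A criterion for universality:}
The following condition replaces orbit separation.

\begin{lemma}\label{lem:crit}
Let $G$ be $\Or(d)$ or $\SO(d)$, and let $\phi$ be continuous and invariant. The following are equivalent.
\begin{enumerate}
\item[(a)] $\phi$ is universal.
\item[(b)] Every equivariant polynomial is a pointwise limit of functions $B(V)g(\phi(V))$.
\item[(c)] Whenever $V_1,\dots,V_k$ lie in distinct orbits and in one fiber of $\phi$, the row spaces of $B(V_1),\dots,B(V_k)$ are independent.
\end{enumerate}
They imply that each fiber of $\phi$ contains finitely many orbits.
\end{lemma}

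\begin{proof}
The rank of the linear map
\begin{equation}\label{eq:stack}
c\longmapsto\big(B(V_1)c,\dots,B(V_k)c\big)\in\textstyle\prod_i\im B(V_i)
\end{equation}
is the dimension of the sum of the row spaces. So the map is onto exactly when the row spaces are independent.

Clearly (a) implies (b). Assume (b), and take $V_i$ as in (c). Polynomial invariants separate orbits, so there are invariant polynomials $\eta_i$ with $\eta_i(V_j)=\delta_{ij}$. For any vectors $c_i$, the equivariant polynomial $\sum_i\eta_i(V)B(V)c_i$ takes the value $B(V_i)c_i$ at $V_i$. By (b) the image of \eqref{eq:stack} is dense, so the map is onto. This gives (c).

Assume (c). The number of nonzero orbits in a fiber $\phi^{-1}(z)$ is at most the number of columns of $B$. Let $V_1,\dots,V_k$ represent all orbits in the fiber, and let $h$ be equivariant. Since \eqref{eq:stack} is onto, we can choose $g(z)$ with $B(V_i)g(z)=h(V_i)$ for all $i$. Both sides are equivariant in $V_i$, so \eqref{eq:model} holds on the whole fiber.
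\end{proof}

The next lemma is the usual localization argument for modules of continuous functions \cite{nachbin}. It applies to all three groups.

\begin{lemma}\label{lem:approx}
Let $h$ and $\phi$ be continuous, and suppose that \eqref{eq:model} holds for some $g$. For every compact $K\subset\R^{d\times n}$ and $\varepsilon>0$ there is a polynomial map $p$ with $|h(V)-B(V)p(\phi(V))|<2\varepsilon$ on $K$.
\end{lemma}

\begin{proof}
For $z\in\phi(K)$, the set $K_z=\{V\in K:|h(V)-B(V)g(z)|\ge\varepsilon\}$ is compact, and $z\notin\phi(K_z)$. Hence finitely many open sets $\R^m\setminus\phi(K_{z_j})$ cover $\phi(K)$. Take a subordinate partition of unity $\theta_j$ on $\phi(K)$ and put $\tilde g=\sum_j\theta_j\,g(z_j)$. By convexity, $|h(V)-B(V)\tilde g(\phi(V))|<\varepsilon$ on $K$. Since $B$ is bounded on $K$, it remains to approximate the continuous map $\tilde g$ by a polynomial.
\end{proof}

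\paragraph{$\Or(d)$ equivariance:}
We first handle pairs of inputs, with explicit scalars. Let $\tau(t)=(1,t,\dots,t^{n-1})^\top$, and for $\Delta\in\Sy$ put $\Delta_j(t)=\tau^{(j)}(t)^\top\Delta\,\tau^{(j)}(t)$. Let $L_0(\Delta)$ be the list of numbers
\begin{equation}\label{eq:L0}
\Delta_j(t)\quad(0\le j\le d-2,\ \ t=1,\dots,2n-1-4j),
\qquad\text{and}\qquad\sum_{t=1}^{2n-1}\Delta_{d-1}(t).
\end{equation}
This linear map has $2(d-1)(n-d+1)+d$ coordinates.

\begin{lemma}\label{lem:pairs}
Every nonzero $\Delta\in\ker L_0$ has rank at least $2d$.
\end{lemma}

\begin{proof}
Factor $\tau(x)^\top\Delta\,\tau(y)=(x-y)^eP(x,y)$ so that $q(t)=P(t,t)$ is a nonzero polynomial. The exponent $e$ is even, since otherwise $P$ would be antisymmetric and $q$ would vanish. Write $e=2j$. Then $P$ has degree at most $n-1-2j$ in each variable, so $\deg q\le2n-2-4j$. Differentiation gives
\begin{equation}\label{eq:jets}
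\tau^{(\alpha)}(t)^\top\Delta\,\tau^{(\beta)}(t)=
\begin{cases}0,&\alpha+\beta<2j,\\(-1)^\beta(2j)!\,q(t),&\alpha+\beta=2j.\end{cases}
\end{equation}
In particular $\Delta_j=(-1)^j(2j)!\,q$. If $j\le d-2$, then \eqref{eq:L0} gives $q$ more roots than its degree. Hence $j\ge d-1$.

Let $Y(t)$ have columns $\tau(t),\tau'(t),\dots,\tau^{(2j)}(t)$. By \eqref{eq:jets}, the matrix $Y^\top\Delta Y$ vanishes above its antidiagonal, and
\[
\det\big(Y(t)^\top\Delta Y(t)\big)=\pm\big((2j)!\,q(t)\big)^{2j+1},
\]
with a sign independent of $t$. So $\rank\Delta\ge2j+1\ge2d-1$.

Suppose the rank is $2d-1$. Then $j=d-1$, and $\Delta=C^\top SC$ with $S$ invertible of size $2d-1$. The determinant above equals $\det S\cdot\det(CY(t))^2$, which does not change sign. As $2j+1$ is odd, $q$ does not change sign either. The last coordinate in \eqref{eq:L0} now forces $q(1)=\dots=q(2n-1)=0$, contradicting the degree bound.
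\end{proof}

A small perturbation takes care of three or more inputs. Pad $L_0$ with zeros to length $m_d$. For vectors $a_{jl}\in\R^n$ define
\begin{equation}\label{eq:L}
L(M)_j=L_0(M)_j+\sum_{l=1}^7a_{jl}^\top M\,a_{jl},\qquad j=1,\dots,m_d .
\end{equation}

\begin{proposition}\label{prop:L}
For almost every sufficiently small $(a_{jl})$, the map $L$ has the following properties.
\begin{enumerate}
\item[(i)] Every nonzero matrix in $\ker L$ has rank at least $2d$.
\item[(ii)] Each fiber of $L$ contains at most four matrices of $\Sy_d$, and their column spaces are independent.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:L}. Our main theorem follows.

\begin{theorem}\label{thm:O}
Let $L:\Sy\to\R^{m_d}$ be as in Proposition~\ref{prop:L}. For every $\Or(d)$-equivariant $h:\R^{d\times n}\to\R^d$ there are functions $g_t:\R^{m_d}\to\R$ such that
\[
h(V)=\sum_{t=1}^ng_t\big(L(V^\top V)\big)\,v_t\qquad\text{for all }V.
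\]
If $h$ is continuous, such sums with polynomial $g_t$ approximate it uniformly on every compact set. In particular, $4n$ quadratic scalars are universal for $\Or(3)$.
\end{theorem}

\begin{proof}
Distinct orbits have distinct Gram matrices, and the row space of $V$ is $\im V^\top V$. So (ii) gives condition (c) of Lemma~\ref{lem:crit}. Lemma~\ref{lem:approx} gives the approximation.
\end{proof}

\paragraph{$\SO(d)$ equivariance:}
The cross products lengthen the rows of $B(V)$, which makes dependence between row spaces rarer. As a result fewer scalars are needed, although there are more orbits.

\begin{theorem}\label{thm:SO}
Let $d\ge3$ and $n\ge4d$. There is a universal polynomial map for $\SO(d)$ with $\max\{m_{d-1},\,d(n+1)\}$ coordinates. In particular, $3n+3$ scalars are universal for $\SO(3)$, and $4n+4$ for $\SO(4)$.
\end{theorem}

We prove this in Appendix~\ref{app:SO}.

\paragraph{Lorentz symmetry:}
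For an indefinite metric, the Gram matrix need not determine the row space of $V$. Property (i) isolates the inputs at which it fails to do so.

\begin{theorem}\label{thm:Lor}
With $L$ as in Proposition~\ref{prop:L}, the map $\phi(V)=L(V^\top\Lambda V)\in\R^{m_d}$ is universal for $\Or(1,d-1)$.
\end{theorem}

\begin{proof}
Write the target as $h(V)=Vf(M)$. Fix a value $z$ of $\phi$, and let $M_1,\dots,M_k$ be the distinct Gram matrices of the inputs in $\phi^{-1}(z)$. If $k=1$, put $g(z)=f(M_1)$.

Suppose $k\ge2$. We claim that $\ker V=\ker M$ for every $V$ in the fiber. Otherwise some $x$ has $Vx\ne0$ and $V^\top\Lambda Vx=0$, so $\rank M<\rank V\le d-1$. Then $M-M_i$ has rank at most $2d-2$ for every $i$, and (i) gives $k=1$. This proves the claim.

By (ii), the map $c\mapsto(M_ic)_i$ is onto $\prod_i\im M_i$. Choose $g(z)$ with $M_ig(z)=M_if(M_i)$ for all $i$. By the claim, $Vg(z)=Vf(M)$ throughout the fiber.
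\end{proof}

\paragraph{Euclidean and Poincar\'e symmetry:}
A translation-invariant function of $n+1$ positions is a function of their $n$ differences from the first position \cite[Lemma 6]{scalars}. A translation-equivariant function becomes translation-invariant when the first position is subtracted from its output. Theorems~\ref{thm:O}--\ref{thm:Lor} therefore apply, with the same counts, to $n+1$ points or events.

\section{Examples}\label{sec:examples}

\paragraph{Sharing coefficients:}
Take $d=3$, $n=6$, and the inputs $V=(I_3\mid0)$ and $V'=(0\mid I_3)$. They lie in different orbits, so an equivariant function can take arbitrary values $y$ and $y'$ on them. The single coefficient vector $c=(y,y')$ gives both $Vc=y$ and $V'c=y'$. The network never has to know which of the two inputs it was given.

\paragraph{The scalars in three dimensions:}
Form the space curve $p(t)=\sum_iv_it^{i-1}$. The $4n-5$ scalars in \eqref{eq:L0} are $2n-1$ samples of $|p(t)|^2$, then $2n-5$ samples of $|p'(t)|^2$, and one sum of samples of $|p''(t)|^2$. Appending five zeros and perturbing as in \eqref{eq:L} gives a universal map. For $n=100$ it has $400$ coordinates, against $585$ from \cite{xu} and $5050$ inner products. For $\SO(3)$ the count is $303$.

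\section{Could fewer scalars do?}\label{sec:lower}

The lower bounds below allow arbitrary continuous scalars, and they assume much less than universality.

\begin{theorem}\label{thm:lower}
Let $\phi:\R^{d\times n}\to\R^m$ be continuous and $G$-invariant. Suppose that every equivariant polynomial is a pointwise limit of functions $B(V)g(\phi(V))$. Then the following hold, with $C_d$ depending only on $d$.
\begin{enumerate}
\item[(a)] For $\Or(d)$ and $\Or(1,d-1)$, we have $m\ge2(d-1)n-C_d\log n$. If $n-d+1$ is a power of two, then $m\ge2(d-1)(n-d+1)$.
\item[(b)] For $\SO(d)$ with $d\ge3$, we have $m\ge2(d-2)n-C_d\log n$.
\item[(c)] For $\Or(d)$ and $\SO(d)$, we have $m\ge dn-\binom d2$.
\end{enumerate}
\end{theorem}

So for infinitely many $n$, Theorems~\ref{thm:O} and~\ref{thm:Lor} are within $8$ scalars of optimal when $d=3$, and within $d$ scalars when $d\ge4$. The proof uses the following lemma, proved in Appendix~\ref{app:top}.

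\begin{lemma}\label{lem:top}
Let $r\ge1$ and $n\ge2r$. If a continuous $\Or(r)$-invariant map $\psi:\R^{r\times n}\to\R^m$ separates orbits, then $m\ge2rn-C'_r\log n$, where $C'_r$ depends only on $r$. If $n-r$ is a power of two, then $m\ge2r(n-r)$.
\end{lemma}

With $r=d$, the lemma also shows that for large $n$ no separating family is as small as the family in Theorem~\ref{thm:O}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), let $r=d-1$. Given $W\in\R^{r\times n}$, form $V_W$ by placing the row $(1,0,\dots,0)$ above $W$. For (b), let $r=d-2$, and also place a zero row below $W$. In both cases $\psi(W)=\phi(V_W)$ is $\Or(r)$-invariant. In (b) this uses the rotation $\mathrm{diag}(1,Q,\det Q)$.

The first coordinate of $B(V_W)c$ is $c_1$; in (b), all cross products point along the last axis. So the first coordinate of any model at $V_W$ depends only on $\psi(W)$. The same is then true for every equivariant polynomial. For $h(V)=M_{ij}v_1$ this coordinate is $M_{ij}$. Hence $\psi(W)$ determines $W^\top W$, and Lemma~\ref{lem:top} applies.

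For (c), consider the matrices with $V_{ij}=0$ for $i>j$ and $V_{ii}>0$. They form an open subset of $\R^{D_d}$, and they lie in distinct orbits by uniqueness of the QR factorization. By Lemma~\ref{lem:crit}, $\phi$ is finite-to-one on a closed cube in this set. A finite-to-one continuous map of a compact metric space cannot lower dimension \cite[Theorem VI 7]{hw}. Thus $m\ge D_d$.
\end{proof}

\section{Limitations and open questions}\label{sec:limits}

For $\Or(2)$ our bounds are $2n-1\le m\le\lceil5n/2\rceil+1$. This improves on the $4n-6$ scalars given by separation for large $n$, but it leaves the leading constant open.

The coefficients in the exact representation may be discontinuous, as in \cite{scalars}. With the full Gram matrix, polynomial targets have polynomial coefficients. With our scalars we prove only approximation by polynomial coefficients, and we give no rates. The saving is in the input dimension of the learned function, and not in the cost of computing the scalars. That cost is $O(d^2n^2)$ operations for \eqref{eq:L}, and the scalars of Theorem~\ref{thm:SO} have degree growing with $n$.

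The results concern vector outputs built from the columns of $B(V)$. Representing all invariant scalar outputs does require separation. For the Lorentz group we make no claim about equivariant functions outside the class \eqref{eq:source}. Finally, our scalars are not permutation-invariant, and we do not know the optimal count under that further constraint.

\appendix

\section{Independent fibers for Gram matrices}\label{app:L}

We use the standard dimension theory of semialgebraic sets \cite{bcr}, in particular the following consequence.
\begin{quote}
$(*)$ Let $T$ and $\mathcal E\subset T\times\R^N$ be semialgebraic. If every fiber of $\mathcal E$ over $T$ has codimension greater than $\dim T$ in $\R^N$, then the projection of $\mathcal E$ to $\R^N$ has measure zero.
\end{quote}
Indeed, the hypothesis gives $\dim\mathcal E<N$.

\paragraph{Proof of Proposition~\ref{prop:L}:}
By Lemma~\ref{lem:pairs}, $L_0$ has no zero on the compact set of unit-norm matrices in $\Sy_{2d-1}$. So (i) holds for all small $(a_{jl})$.

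Call distinct $M_1,\dots,M_k\in\Sy_d$ a \emph{circuit} if their column spaces are dependent, while those of every proper subfamily are independent. In a circuit there are $u_i\in\im M_i$, all nonzero, with $\sum u_i=0$. Every dependent family contains a circuit, so we must show that no fiber of $L$ contains one. If $k=2$, the column spaces meet nontrivially and $\rank(M_1-M_2)\le2d-1$. This case is excluded by (i).

\emph{Circuits with $k\ge3$ are linearly independent in $\Sy$.} Otherwise, after relabeling, $M_k=\sum_{i<k}c_iM_i$ with $c_1\ne0$. The first $k-1$ column spaces are independent, so $x\mapsto(M_ix)_{i<k}$ is onto $\prod_{i<k}\im M_i$. Hence $\im M_k\supset\im M_1\ne0$. Then the proper subfamily $M_1,M_k$ is dependent, a contradiction.

\emph{Counting tuples.} Normalize tuples by $\sum\|M_i\|^2=1$. Common rescaling does not affect whether a tuple lies in a fiber. For $k=3,4$, let $T_k$ be the set of normalized circuits of length $k$. Let $T_5$ be the set of all normalized linearly independent $5$-tuples in $\Sy_d$. We claim that
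\begin{equation}\label{eq:dimT}
\dim T_k<(k-1)m_d\qquad(k=3,4,5).
\end{equation}

For $k=3,4$, first count unnormalized circuits together with a relation $(u_i)$. Each of the first $k-1$ pairs $(M_i,u_i)$ has at most $D_d+d$ parameters, and these pairs determine $u_k\ne0$. A symmetric matrix of rank $r$ whose column space contains $u_k$ is specified by that space and a nondegenerate form on it. This takes
\[
(r-1)(n-r)+\binom{r+1}2=D_{r-1}+1\le D_{d-1}+1
\]
parameters. Forgetting the relation lowers the dimension by at least one, since relations can be rescaled. Normalizing lowers it by one more. Therefore
\[
\dim T_k\le(k-1)(D_d+d)+D_{d-1}-1<(k-1)m_d ,
\]
where the last step uses $k-1\ge2$. For $k=5$, note that $D_d-D_{d-1}\le n\le D_{d-1}$. Thus $\dim T_5\le5D_d\le4D_d+2D_{d-1}<4m_d$. This proves \eqref{eq:dimT}.

\emph{Counting conditions.} Fix a tuple in $T_k$, where $k\in\{3,4,5\}$. The matrices $N_i=M_i-M_k$, $i<k$, are linearly independent. Consider the map
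\[
F:(\R^n)^7\to\R^{k-1},\qquad F(a_1,\dots,a_7)=\Big(\sum_la_l^\top N_ia_l\Big)_{i<k}.
\]
At a critical point of $F$, some $[c]\in\R\mathrm P^{k-2}$ satisfies $(\sum_ic_iN_i)a_l=0$ for all $l$. Since $\sum_ic_iN_i\ne0$, the critical set has dimension at most
\[
7(n-1)+k-2\le7n-(k-1).
\]
Away from the critical set, the level sets of $F$ are manifolds of codimension $k-1$. So every level set has codimension at least $k-1$.

For each $j$, the equations $L(M_1)_j=\dots=L(M_k)_j$ confine the block $(a_{j1},\dots,a_{j7})$ to a level set of $F$. Together these conditions have codimension at least $(k-1)m_d$. By \eqref{eq:dimT} and $(*)$, for almost every $(a_{jl})$ no tuple in $T_3$, $T_4$ or $T_5$ lies in a fiber.

A circuit of length at least five contains five linearly independent matrices, so all circuits are now excluded. Finally, suppose a fiber contains five matrices of $\Sy_d$. They are nonzero by (i), and they have independent column spaces. They are therefore linearly independent, which has been excluded. This proves (ii).\qed

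\section{Equivariant functions under rotations}\label{app:SO}

\paragraph{Proof of Theorem~\ref{thm:SO}:}
Put $m=\max\{m_{d-1},d(n+1)\}$. Fix $L$ from Proposition~\ref{prop:L}, applied with $d-1$ in place of $d$, and pad it with zeros to length $m$. Let $\iota(V)$ list the inner products and the $d\times d$ minors of $V$. This identifies the orbits with the points of a semialgebraic set of dimension $D_d$. We fix a semialgebraic choice of orbit representatives. Define
\[
\phi(V)=L(V^\top V)+\det(VV^\top)\,p(\iota(V)),
\]
where $p$ is a polynomial map into $\R^m$ of degree at most $D_d+1$. We show that condition (c) of Lemma~\ref{lem:crit} holds for almost every $p$.

Call $V$ \emph{full} if it has rank $d$, and \emph{deficient} otherwise. On deficient inputs $\phi(V)=L(V^\top V)$, and the Gram matrix determines the orbit. So a fiber contains at most four deficient orbits, and their row spaces are independent.

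On any $k\le D_d+2$ distinct full orbits, the affine map $p\mapsto(\phi(V_1),\dots,\phi(V_k))$ is onto, by polynomial interpolation. For $k=D_d+2$ we have $kD_d<(k-1)m$, because $m\ge D_d+1$. By $(*)$, for almost every $p$ each fiber has at most $D_d+1$ full orbits.

Next we describe the rows of $B(V)$. Given a unit vector $a\in\R^d$, choose $Q\in\SO(d)$ with last row $a^\top$. Write $QV$ as a $(d-1)\times n$ matrix $W$ above a row $u$. Since $B(QV)=QB(V)$, the definition of the cross product gives
\begin{equation}\label{eq:row}
a^\top B(V)=(u,\ w_1\wedge\dots\wedge w_{d-1}).
\end{equation}
Here the $w_i$ are the rows of $W$, and their wedge product is the list of maximal minors of $W$. In particular, if $U$ is the row space of $V$, then the row space of $B(V)$ lies in $U\oplus\bigwedge^{d-1}U$. Independent spaces $U_i$ give independent spaces $U_i\oplus\bigwedge^{d-1}U_i$. So the deficient orbits alone cannot violate (c).

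It remains to exclude minimal dependent families with $k_1$ full orbits and $k_0$ deficient orbits, where $1\le k_1\le D_d+1$, $0\le k_0\le4$, and $k=k_0+k_1\ge2$. Fix $k_0$ and $k_1$. Let $T$ be the set of such families $(V_1,\dots,V_k)$ of representatives in which $V_1$ is full and the deficient members have a common value of $L(V^\top V)$. This set does not depend on $p$. By minimality, each family satisfies a relation
\[
a_1^\top B(V_1)=-\sum_{i\ge2}a_i^\top B(V_i),\qquad a_i\in\R^d,\quad|a_1|=1 .
\]
The pairs $(V_i,a_i)_{i\ge2}$ therefore determine both entries of \eqref{eq:row} for $V_1$. Since $V_1$ is full, $W$ has rank $d-1$, so its maximal minors determine it up to left multiplication by $\mathrm{SL}(d-1)$. Given these pairs, the orbit of $V_1$ thus lies in a set of dimension at most
\[
\dim\mathrm{SL}(d-1)-\dim\SO(d-1)=\binom d2-1 .
\]
Each full pair $(V_i,a_i)$ with $i\ge2$ has at most $D_d+d$ parameters. One deficient member determines the others up to finitely many choices. So the deficient pairs together have at most $D_{d-1}+4d$ parameters, and this is at most $D_d+d$ because $n\ge4d$.

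Put $e=k_1-1$ if $k_0=0$, and $e=k_1$ otherwise. Then $e\ge1$, and since $D_d+d+\binom d2=d(n+1)$,
\[
\dim T\le e(D_d+d)+\binom d2-1<e\,d(n+1)\le em .
\]
By the interpolation property, a given family in $T$ lies in one fiber of $\phi$ only when $p$ is in an affine subspace of codimension $em$. Applying $(*)$ to the finitely many pairs $(k_0,k_1)$ completes the proof.\qed

\section{The auxiliary bound for separating invariants}\label{app:top}

This appendix proves Lemma~\ref{lem:top}. We first turn $\psi$ into an equivariant map without zeros, and then compute its Euler class in two cohomology theories.

\paragraph{A map without zeros:}
Let $\Gamma=\{\pm1\}^{r+1}$, with coordinate characters $\chi_1,\dots,\chi_r,\lambda$. Let $X,Y\in\R^{r\times n}$ have rows $\xi_i$ and $\eta_i$, on which $\Gamma$ acts by $\chi_i$ and $\chi_i\lambda$ respectively. On the product of spheres
\[
Z=\{(X,Y):|\xi_1|=\dots=|\xi_r|=1,\ \|Y\|=1\}
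\]
consider the map
\[
(X,Y)\longmapsto\Big(\psi(X+Y)-\psi(X-Y),\ (\xi_i\cdot\xi_j)_{i<j},\ (\xi_i\cdot\eta_j)_{i<j}\Big).
\]
Since $\psi$ is unchanged by changing the signs of rows, this is a $\Gamma$-equivariant map into
\begin{equation}\label{eq:rep}
\lambda^{\oplus m}\oplus\bigoplus_{i<j}(\chi_i\chi_j\oplus\chi_i\chi_j\lambda).
\end{equation}
At a zero we would have $XX^\top=I$, and $X^\top Y+Y^\top X=0$ by separation. Multiplying the second equation by $X$ on the left gives $Y+(XY^\top)X=0$. Multiplying this by $X^\top$ on the right shows that $XY^\top$ is antisymmetric. It is also triangular, so it is zero. Then $Y=0$, which is impossible.

Hence the Euler class of \eqref{eq:rep}, and of any representation containing it, vanishes in the Borel cohomology of $Z$ and of its invariant subspaces.

\paragraph{When $n-r$ is a power of two:}
Let $x_i$ and $w$ be the mod $2$ Euler classes of $\chi_i$ and $\lambda$. The Euler classes of the spheres in $Z$ form a regular sequence, so the Gysin sequences give
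\[
H^*_\Gamma(Z;\mathbb F_2)=\mathbb F_2[x_1,\dots,x_r,w]/I,\qquad I=\Big(x_1^n,\dots,x_r^n,\ \prod_i(x_i+w)^n\Big).
\]
Put $q_i=x_i(x_i+w)$. The Euler class of \eqref{eq:rep} is $w^m\prod_{i<j}(q_i+q_j)=w^m\det(q_i^{j-1})$. If $m<2r(n-r)$, it follows that $I$ contains
\[
f=w^{2r(n-r)-1}\det\big(x_iq_i^{i+j-2}\big)_{i,j=1}^r .
\]
Expand $f/\prod_iq_i^n$ in increasing powers of the $x_i$, and take the coefficient of $(x_1\cdots x_rw)^{-1}$. This operation vanishes on $I$: a multiple of $x_i^n$ produces no negative power of $x_i$, and a multiple of the last generator produces no negative power of $w$.

The coefficient of $x_i^{-1}$ in $x_iq_i^{i+j-2-n}$ is $\binom{2u-1}{u}w^{-2u}$, where $u=n+1-i-j\ge1$. In each term of the determinant the values of $u$ sum to $r(n-r)$. So the operation sends $f$ to the determinant of the matrix of these binomial coefficients, modulo $2$.

By Lucas' theorem, $\binom{2u-1}u$ is odd exactly when $u$ is a power of two. On the antidiagonal $u=n-r$, and above it $n-r<u<2(n-r)$. The determinant is therefore $1$, a contradiction. Thus $m\ge2r(n-r)$.

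\paragraph{A regular local ring:}
For general $n$ we use Morava $E$-theory of height $r+1$ at the prime $2$, with residue field $\overline{\mathbb F}_2$. It is $2$-periodic and complex oriented, and we place all Euler classes in degree zero. Write $e(\chi)$ for the Euler class of $\chi\otimes\mathbb C$, and now put $x_i=e(\chi_i)$ and $w=e(\lambda)$. We need two published facts.
\begin{enumerate}
\item The ring $E^*(B\Gamma)$ is concentrated in even degrees, and
\[
R=E^0(B\Gamma)=E^0[[x_1,\dots,x_r,w]]\big/\big([2](x_1),\dots,[2](x_r),[2](w)\big).
\]
Here $E^0$ is the Lubin--Tate ring. The $2$-series $[2](t)$ of its formal group law is a unit times a monic polynomial $\omega(t)$ of degree $2^{r+1}$ \cite[Section 5]{hkr}.
\item Let $J\subset R$ be generated by the coefficients of $\omega(t)-\prod_\chi(t-e(\chi))$, where $\chi$ runs over all characters of $\Gamma$. Then $A=R/J$ is Drinfeld's ring of full level-$2$ structures. It is a regular local ring, flat over $E^0$, and $x_1,\dots,x_r,w$ is a regular system of parameters \cite[Proposition 4.3]{drinfeld}.
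\end{enumerate}
In particular, $A$ is a domain in which $2$ is a nonzero element of the maximal ideal. Its associated graded ring is $\overline{\mathbb F}_2[x_1,\dots,x_r,w]$. Write $\ord$ for order with respect to the maximal ideal.

Let $c=\prod_{\chi\ne1}e(\chi)$. Each factor has a nonzero linear initial form, so $c\ne0$ in $A$. Each $e(\chi)$ is a root of $\omega$. Also $e(\chi)-e(\chi')$ is a unit times the formal difference, which is $e(\chi\chi')$. Over $R[1/c]$ these roots therefore have invertible differences, and $\omega(t)=\prod_\chi(t-e(\chi))$. So some power $\gamma$ of $c$ annihilates $J$. Thus multiplication by $\gamma$ on $R$ factors through $A$ as a map of $R$-modules.

\paragraph{An ideal membership:}
Let $1\le a,b\le n/2$ be integers. Restrict to the subspace $Z'\subset Z$ where $\xi_i\in\R^{2a}=\mathbb C^a$ and $\eta_i\in\R^{2b}=\mathbb C^b$. This is a product of $r+1$ unit spheres $S(W_i)$ in complex representations. Up to units their Euler classes are
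\[
\epsilon=(x_1^a,\dots,x_r^a,P),\qquad P=\prod_i(w-x_i)^b .
\]
In $A$ this is a system of parameters, hence a regular sequence. Multiplication by $\gamma$ on the Koszul complex $K(\epsilon;R)$ factors through $K(\epsilon;A)$. So $\gamma$ annihilates the Koszul homology $H_i(\epsilon;R)$ for $i>0$.

Smash together the cofiber sequences $S(W_i)_+\to S^0\to S^{W_i}$ and apply the Thom isomorphism. This gives a spectral sequence of $R$-modules with columns $0,\dots,r+1$, converging to $E^*_\Gamma(Z')$. Its first page is $K(\epsilon;R)$, extended periodically, and its edge map is the natural map $R/(\epsilon)\to E^0_\Gamma(Z')$. The kernel of the edge map is filtered by the images of at most $r$ differentials. Each image is a subquotient of some $H_i(\epsilon;R)$ with $i>0$. So $\gamma^r$ annihilates this kernel.

Suppose $m\le2\mu$ for an integer $\mu$. Then \eqref{eq:rep} is contained in a complex representation with Euler class $w^\mu\prod_{i<j}e(\chi_i\chi_j)e(\chi_i\chi_j\lambda)$, and this class vanishes on $Z'$. We conclude that
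\begin{equation}\label{eq:member}
\Pi\,w^\mu\in(x_1^a,\dots,x_r^a,P)A,\qquad\text{where }\ \Pi=\gamma^r\prod_{i<j}e(\chi_i\chi_j)\,e(\chi_i\chi_j\lambda).
\end{equation}
The element $\Pi\in A$ is nonzero and depends only on $r$.

\paragraph{The bound for all $n$:}
We may assume that $n$ is large in terms of $r$. Put $l=\ord\Pi+r\,\ord(2)\,\lceil\log_2n\rceil$, and let $2^s$ be the least power of two greater than $rl$. Let $b$ be the largest multiple of $2^s$ with $b+l+1\le n/2$. It is positive for large $n$. Set
\[
a=b+l+1,\qquad\rho=(r+1)l+1,\qquad\mu=2rb-l-1 .
\]
Then $2\mu=2rn-O_r(\log n)$, so it suffices to show that \eqref{eq:member} is false.

Put $c_j=\binom{b-1+j}{j}$ and
\[
H=\prod_{i=1}^r\ \sum_{j=0}^{a-1}c_j\,x_i^jw^{a-1-j}.
\]
The binomial series for $(1-t)^{-b}$ gives $PH\equiv w^{r(a+b-1)}=w^{\mu+\rho}$ modulo $(x_1^a,\dots,x_r^a)$. Multiply \eqref{eq:member} by $H$ and cancel $w^\mu$, which is not a zero divisor modulo this ideal. We obtain
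\begin{equation}\label{eq:member2}
\Pi H\in I':=(x_1^a,\dots,x_r^a,w^\rho)A .
\end{equation}

Modulo $w^\rho$, only the indices $b-rl\le j\le b+l$ contribute to $H$. For $0<i<2^s$ we have
\[
\frac{c_{b+i}}{c_b}=\frac{2b(2b+1)\cdots(2b+i-1)}{(b+1)\cdots(b+i)},\qquad
\frac{c_{b-i}}{c_b}=\frac{b(b-1)\cdots(b-i+1)}{(2b-1)\cdots(2b-i)} .
\]
Since $2^s$ divides $b$, the $2$-adic valuations of these ratios are $\nu_2(2b)-\nu_2(i)$ and $\nu_2(b)-\nu_2(i)$. Both are positive. So $c_b$ has strictly smaller valuation than every other contributing $c_j$. By Kummer's theorem, $\nu:=\nu_2(c_b)\le\log_2n$. Consequently $H\equiv2^{r\nu}H'$ modulo $w^\rho$, where $H'$ is a homogeneous integer polynomial congruent to $(x_1\cdots x_r)^bw^{rl}$ modulo $2$.

The initial form of $\Pi\,2^{r\nu}H'$ is therefore $(x_1\cdots x_r)^bw^{rl}$ times a nonzero form of degree at most $l$. In each of its monomials, $x_i$ has exponent at most $b+l<a$, and $w$ has exponent at most $(r+1)l<\rho$. On the other hand, the initial forms of the generators of $I'$ are a regular sequence. So the initial form of every element of $I'$ lies in the monomial ideal $(x_1^a,\dots,x_r^a,w^\rho)$. This contradicts \eqref{eq:member2}. Hence $m>2\mu$, which completes the proof of Lemma~\ref{lem:top}.\qed

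\end{document}
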